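# Converse and Greedy Achievability for Anchor Selection in Hybrid Distance-Spectral Positional Encodings: A Sharp ln ln n Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid positional encoding labels each node by its distances to a set of anchors and by quantized Laplacian energies. Yan et al. showed that such a code localizes almost every node once its collision information $I_H$ is above the $\ln n$ scale, and proposed using $I_H$ to choose the anchors. We determine how good any efficient selection rule can be. Suppose that some $k$ anchors give vanishing error on an $n$-vertex graph. For every $c>1$, a greedy rule finds $ck\ln\ln n$ anchors with vanishing error. For every $c<1$, the best success probability that can be guaranteed in polynomial time with $ck\ln\ln n$ anchors is $\exp\{-(\ln n)^{1-c+o(1)}\}$, unless $\mathrm P=\mathrm{NP}$. The lower bound holds on cubic graphs, even if the code contains $n^{1-\varepsilon}$ unquantized eigenvectors and all projector energies. Meeting the collision criterion instead costs a factor $\Theta(\log n)$. We also construct cubic graphs on which exact maximizers of $I_H$ have error tending to one, despite using polynomially more anchors than localization requires.

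## I. Introduction

Anchor distances and Laplacian eigenvectors are two standard ways of telling a graph model where a node is. Yan et al. [1] analyze their combination as an observation map. For a given anchor set, they prove that localization fails when the code budget is below the $\ln n$ scale and succeeds when the collision information $I_H$ is above it. Anchor placement is the most influential design variable in their ablations, and they list $I_H$-guided placement as future work.

The error of a given anchor set can be computed by counting codes. The difficulty lies in finding a good set, or in proving that none exists. If every node must be identified, this is the metric dimension problem, where efficient algorithms lose a factor of about $\ln n$ in the number of anchors. Localization as defined in [1] allows a vanishing fraction of errors, and this turns out to change the answer exponentially.

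**Motivation.** We ask: *if $k$ anchors suffice for localization, how many does an efficient design principle need, and is collision information the right guide?*

**Contributions.**

1. We prove a computational converse on cubic graphs. For $c<1$, it is NP-hard to distinguish graphs on which $k$ anchors satisfy the criterion of [1] from graphs on which every set of $ck\ln\ln n$ anchors has error tending to one.
2. We show that collision-based design cannot reach this limit. Satisfying the criterion costs a factor $\Theta(\log n)$, and maximizing $I_H$ exactly can cost a factor $n^{\Omega(1)}$.
3. We give a greedy rule, based on a small power of the logarithm of fiber size, that matches the converse. It attains both the threshold $c=1$ and the exponent of the success probability below it.

## II. Literature Review

### A. Exact Identification

Khuller, Raghavachari and Rosenfeld [3] approximate metric dimension within $O(\log n)$ by greedily covering vertex pairs. An entropy-like potential improves the factor to $(1+o(1))\ln n$ for test sets [4] and for metric dimension [5], and this is optimal under standard complexity assumptions. A factor $o(\log n)$ is NP-hard even at maximum degree three [6]. These lower bounds rely on the requirement that no pair be left unresolved.

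### B. Partial Identification

Spinelli, Celis and Thiran [7] maximize the number of equivalence classes under an observer budget in source localization. They prove NP-hardness and give a greedy heuristic. Bazgan, Foucaud and Sikora [8] study the same objective for a fixed number of binary tests. In databases, Motwani and Xu [9] and Hildebrant et al. [10] find approximate keys, with logarithmic polynomial-time approximation factors relative to an exact key. We know of no earlier sharp threshold for identifying almost all items.

### C. Relation to Closest Prior Work

The model comes from [1] and its predecessor [2]. Both treat anchors as given or random, whereas we optimize over them.

When the comparison set identifies every node, a $k\ln\ln n$ upper bound already follows from the classical greedy analysis [11] applied to Shannon entropy. That argument needs comparison error $o(1/\log n)$. Our score handles any vanishing error. It weights gains by the remaining ambiguity, an idea related to the residual normalization of Azar and Gamzu [12].

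The hardness proof starts from results of Dinur and Steurer [13]. It uses Feige's partition systems [14] in the manner of Moshkovitz [15], together with expander-walk sampling [16]. The new steps are to convert a small uncovered fraction into ambiguity at almost every node, and to realize that ambiguity in a cubic graph whose spectrum cannot remove it.

## III. Problem Formulation

Let $G=(V,E)$ be a connected simple graph with $n\ge8$ vertices, and let $Z:V\to\mathcal Y$ be a spectral code. An anchor set $\mathcal A\subseteq V$ defines
$$D_{\mathcal A}(v)=(d_G(v,a))_{a\in\mathcal A},\qquad F_{\mathcal A}(v)=(D_{\mathcal A}(v),Z(v)).$$
As in [1], the optimal success and error probabilities for a uniform source are
$$\operatorname{succ}(\mathcal A)=\frac{|\operatorname{Im}F_{\mathcal A}|}{n},\qquad \operatorname{Err}(\mathcal A)=1-\operatorname{succ}(\mathcal A).$$
Let $\kappa_H(\mathcal A)$ be the probability that two distinct uniform vertices have the same code, and put $I_H(\mathcal A)=-\ln\kappa_H(\mathcal A)$. The best error under a budget $k\ge1$ is
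$$E(k)=\min_{|\mathcal A|\le k}\operatorname{Err}(\mathcal A).$$

Our algorithm takes an arbitrary $Z$ as input. Our lower bounds hold simultaneously for the following codes.

**Definition 1.** Let $0<\varepsilon<1$ and $m=\lfloor n^{1-\varepsilon}\rfloor$. A code $Z$ is *$\varepsilon$-admissible* if $Z(v)$ is determined by the following data together:

- the values $\phi_2(v),\dots,\phi_{m+1}(v)$, for some orthonormal eigenbasis of the normalized Laplacian ordered by nondecreasing eigenvalue;
- the diagonal entries $\Pi_\lambda(v,v)$ of all its eigenprojectors.

This includes the energy code of [1] for every dimension up to $n^{1-\varepsilon}$, every quantization level and every basis convention. It also includes signed coordinates in that range, projector energies of any dimension, and the constant code.

Call $(G,k)$ *$\beta$-resolved* if some set of at most $k$ anchors has $\operatorname{Err}\le n^{-\beta}$ and $I_H\ge(1+\beta)\ln n$ when $Z$ is constant. The same set then satisfies both bounds for every $Z$, so it meets the achievability condition of [1, Corollary 2].

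## IV. Theoretical Analysis

We state the lower bounds first and the matching algorithm second. Appendix A contains the proofs.

### A. A Computational Converse

All three lower bounds use one construction.

**Definition 2.** A *cube system* consists of tests $t\in[p]$, groups $g\in[q]$, a dimension $s\ge1$, and sets $J_t(g)\subseteq[s]$. Each group is a copy of $\mathbb F_2^s$, in which test $t$ *reveals* the coordinates $J_t(g)$. For $T\subseteq[p]$, let
$$u_T(g)=s-\Bigl|\bigcup_{t\in T}J_t(g)\Bigr|$$
be the number of hidden coordinates. Write $\mathbb E_g$ for the uniform average over groups, and put $N=\max\{p,q,2^s\}$.

**Lemma 1 (Cubic realization).** *Fix $0<\varepsilon<1$ and let $K=\lceil16/\varepsilon\rceil$. From a cube system with $N$ sufficiently large, one can construct in time polynomial in $N$ a connected cubic graph with $N^K\le n\le N^{K+3}$ and the following properties for every $\varepsilon$-admissible $Z$.*

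*(a) For each test set $T$, some anchor set with $|\mathcal A|\le|T|+2$ satisfies*
$$\operatorname{succ}(\mathcal A)\ge\mathbb E_g2^{-u_T(g)}-\frac1N,\qquad (n-1)\kappa_H(\mathcal A)\le\mathbb E_g\bigl[2^{u_T(g)}-1\bigr]+\frac1N.$$

*(b) For each anchor set $\mathcal A$, there are a test set $T$ and a set $X$ of groups, both of size at most $|\mathcal A|$, such that*
$$\operatorname{succ}(\mathcal A)\le\mathbb E_g2^{-u_T(g)}+\frac{|X|}{q}+\frac1N,$$
$$(n-1)\kappa_H(\mathcal A)\ge\Bigl(1-\frac1N\Bigr)\mathbb E_g\bigl[(2^{u_T(g)}-1)\mathbf 1\{g\notin X\}\bigr].$$

Thus localization is governed by $\mathbb E\,2^{-u}$, while the collision criterion is governed by $\mathbb E\,2^{u}$.

The scale $\ln\ln n$ arises as follows. In a hard set-cover instance, multiplying the budget by $x$ still leaves about an $e^{-x}$ fraction uncovered. A group has room for $s=\Theta(\log n)$ coordinates, each tied to one element. A typical group therefore keeps about $e^{-x}\log n$ hidden coordinates.

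**Theorem 2 (Computational converse).** *Fix $0<c<1$ and $0<\varepsilon<1-c$. For some $\beta>0$, it is NP-hard to distinguish the following cases, given a connected cubic graph $G$ and an integer $k$.*

- *Yes: $(G,k)$ is $\beta$-resolved.*
- *No: for every $\varepsilon$-admissible $Z$ and every $\mathcal A$ with $|\mathcal A|\le ck\ln\ln n$,*
$$\operatorname{succ}(\mathcal A)\le\exp\{-(\ln n)^{1-c-\varepsilon}\}.$$

### B. Limits of Collision-Based Design

A single unresolved group can dominate $\mathbb E\,2^u$. This makes the collision criterion much more expensive than localization.

**Theorem 3 (Cost of the collision criterion).** *Fix $0<\varepsilon<1$. For some $\beta>0$, it is NP-hard to distinguish the following cases on connected cubic graphs.*

- *Yes: $(G,k)$ is $\beta$-resolved.*
- *No: for every $\varepsilon$-admissible $Z$, every $\mathcal A$ with $|\mathcal A|\le\beta k\ln n$ has $I_H(\mathcal A)\le(1-\beta)\ln n$.*

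The order $\log n$ is tight. After $k'$ steps, greedy covering of pairs leaves collision probability at most $\kappa_H(\mathcal A^*)+e^{-k'/k}$ for every $\mathcal A^*$ of size $k$ [3], [11]. Hence $\lceil2k\ln n\rceil$ steps meet the criterion in the Yes case.

The next obstruction is unconditional. It persists with unlimited computation.

**Theorem 4 (Maximizers of $I_H$ can fail).** *Fix $0<\varepsilon<1$. There are $\beta>0$ and arbitrarily large connected cubic graphs, each with a budget $k$, such that the following holds for every $\varepsilon$-admissible $Z$. We have $E(k)\le n^{-\beta}$, but for every $k'\le n^\beta k$, every maximizer of $I_H$ among sets of at most $k'$ anchors has error at least $1-n^{-\beta}$.*

### C. Greedy Achievability

Put $L=\log_2n$. Let $\ell_{\mathcal A}(v)$ be the base-two logarithm of the size of the fiber of $F_{\mathcal A}$ containing $v$. For $0<\gamma\le1$, define
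$$\Psi_\gamma(\mathcal A)=\frac1n\sum_{v\in V}\ell_{\mathcal A}(v)^\gamma,\qquad \Delta_\gamma(\mathcal A)=\max_{a\in V}\bigl[\Psi_\gamma(\mathcal A)-\Psi_\gamma(\mathcal A\cup\{a\})\bigr].$$
Since $\ell_{\mathcal A}(v)\in\{0\}\cup[1,L]$, we have $\operatorname{Err}\le\Psi_\gamma\le L^\gamma$.

At $\gamma=1$, the score is the conditional entropy of the source given its code. A smaller exponent limits the influence of a few large fibers while still rewarding partial progress.

**Lemma 5 (One-step gain).** *For all $\mathcal A$, $k\ge1$ and $0<\gamma\le1$,*
$$k\Delta_\gamma(\mathcal A)\ge\gamma\bigl(\operatorname{Err}(\mathcal A)-E(k)\bigr),\tag{1}$$
$$k\Delta_\gamma(\mathcal A)\ge\gamma\bigl(\Psi_\gamma(\mathcal A)-2L^\gamma E(k)\bigr).\tag{2}$$

Inequality (1) is also a computable converse. Any one set $\mathcal A$ certifies that all sets of $k$ anchors have error at least $\operatorname{Err}(\mathcal A)-k\Delta_\gamma(\mathcal A)/\gamma$.

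The *$\gamma$-greedy rule* starts from $\mathcal A_0=\varnothing$ and repeatedly adds a new anchor that decreases $\Psi_\gamma$ the most. It stops if every vertex has been chosen.

**Theorem 6 (Greedy achievability).** *For every graph, every $Z$ and all integers $k,k'\ge1$, the $\gamma$-greedy sets satisfy*
$$\Psi_\gamma(\mathcal A_{k'})\le L^\gamma\bigl(2E(k)+e^{-\gamma k'/k}\bigr).\tag{3}$$
*For $\gamma=1/\ln L$, they also satisfy*
$$\operatorname{Err}(\mathcal A_{k'})\le E(k)+\frac{e\,k\ln L}{k'}.\tag{4}$$

By (4), a single ordering of the vertices competes with every budget at every error level. Evaluating scores to accuracy $n^{-5}$ changes these bounds by $O(n^{-3})$, so the rule runs in polynomial time.

The proof uses only that each anchor partitions $V$. The candidates may therefore also be quantized eigenvector coordinates, binary tests or columns of a table.

### D. Two-Sided Localization Criterion

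**Corollary 1 (Sharp threshold for efficient design).** *For each fixed $c>0$, there is a polynomial-time algorithm that, given $(G,Z,k)$, selects at most $ck\ln\ln n$ anchors. Along every sequence with $n\to\infty$ and $E(k)\to0$, its output satisfies:*

1. *$\operatorname{Err}(\mathcal A)\to0$ if $c>1$;*
2. *$\operatorname{succ}(\mathcal A)\ge\exp\{-(\ln n)^{1-c+o(1)}\}$ if $c<1$.*

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm lowers the exponent $1-c$ by a positive constant, even on cubic graphs. In particular, none guarantees vanishing error with $c<1$.*

The table gives the best polynomial-time factor in the number of anchors for each goal.

| Goal | Optimal factor | Reference |
|---|---|---|
| Identify every node | $(1+o(1))\ln n$ | [5] |
| Satisfy the collision criterion | $\Theta(\log n)$ | Theorem 3 |
| Localize with vanishing error | $(1+o(1))\ln\ln n$ | Corollary 1 |

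## V. Conclusions and Limitations

### A. Discussions

Used as a rule for choosing anchors, the collision criterion of [1] can be improved from a logarithmic to a doubly logarithmic overhead. Unless $\mathrm P=\mathrm{NP}$, no further improvement is possible, even in the leading constant. Admissible spectral information does not move this threshold.

### B. Limitations

These are worst-case results, and we report no experiments. They are consistent with the theorems of [1] and with its empirical calibration of $I_H$. The hard graphs have large diameter and are not expanders. For basis-dependent codes, the lower bounds cover $n^{1-\varepsilon}$ eigenvectors rather than all of them.

### C. Future Extensions

We do not know whether the same threshold holds on bounded-degree expanders. It is also open whether the inverse-linear dependence on $k'$ in (4) is optimal when $E(k)$ is bounded away from zero.

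## Appendix A: Theoretical Derivations

We use three published results.

A *projection game* consists of a distribution on the edges of a bipartite multigraph, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. Its *value* is the maximum, over labelings, of the probability that $\pi_e$ sends the label of the left endpoint to that of the right endpoint.

- **(F1)** [13, Corollary 1.4]. For projection games of size $\nu$ with $|\Sigma|\le\nu$, it is NP-hard to distinguish value $1$ from value at most $1/\ln\nu$.
- **(F2)** [13, Corollary 1.5, in gap form]. For a set-cover instance of size $\nu$ and an integer $k_0\le\nu$, it is NP-hard to distinguish having a cover by $k_0$ sets from having no cover by at most $\frac12k_0\ln\nu$ sets.
- **(F3)** (Gabber and Galil; see [17, Theorem 8.2]). For every $r$, there is an explicit $8$-regular multigraph on $\mathbb Z_r^2$ whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$.

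### A. Proofs for the Computational Converse

#### 1) Proof of Lemma 1

Put $\Lambda=N^K$ and $R=N^{10}$. All implied constants in this proof are absolute.

**Step 1: Construction.** Let $\mathbb T$ be the complete binary tree of depth $h=\lceil\log_2(N+1)\rceil+s$. Label its leaves by pairs $(i,w)$, where the upper levels spell an integer $i\ge0$ and the bottom $s$ levels spell $w\in\mathbb F_2^s$. Call the depth-$s$ subtree with leaves $(i,\cdot)$ *block $i$*. From a vertex outside block $i$, the tree distance to leaf $(i,w)$ does not depend on $w$.

The graph has five kinds of parts.

- **Ladders.** For each $(g,y)\in[q]\times\mathbb F_2^s$, take vertices $(g,y,\tau,j)$ with $\tau\in\{0,1\}$ and *height* $j\in[\Lambda]$. *Rail edges* join consecutive heights with the same $g,y,\tau$. If $j\equiv i+1\pmod R$ for some $i\in[s]$, join $(g,y,\tau,j)$ and $(g,y+e_i,\tau,j)$ by a path of length $30N$, called a *tie*. At every other height, including height $1$, a *rung* edge joins $(g,y,0,j)$ and $(g,y,1,j)$.
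- **Heads.** For each $(g,y)$, join the root of a new copy of $\mathbb T$ to $(g,y,0,1)$. This copy and the two height-one vertices form the *head* of $(g,y)$.
- **Probes.** Take a copy of $\mathbb T$ for each $(t,z)\in\{0,\dots,p\}\times\mathbb F_2^s$, and one further copy denoted $*$.
- **Links.** Join leaf $(g,y)$ of probe $(t,z)$ to leaf $(t,z)$ of the head of $(g,y)$ by a path. Its length is $10N$ if $t=0$, and otherwise
$$11N+\sum_{i\in J_t(g)}2^{i-1}(y+z)_i,$$
with bits read as integers. Join leaf $(g,y)$ of probe $*$ to $(g,y,1,1)$ by a path of length $11N+3g$.
- **Caps.** All degrees are now between $1$ and $3$. Fill each missing degree by an edge to the subdivision vertex of a new copy of $K_4$ with one edge subdivided.

The result is simple, connected and cubic. Heads and probes are trees of diameter at most $N$, and links have lengths in $[10N,14N]$. The *tube* of $g$ consists of its ladder vertices of height at least $2$, its ties, and their caps.

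**Step 2: Distances.** Any two height-one vertices are within distance $23N$, by a route through a probe $(0,z)$. For $a$ outside the tube of $g$, we claim that
$$d_G(a,(g,y,\tau,j))=d_G(a,(g,y,\tau,1))+j-1.\tag{5}$$
The upper bound is clear. For the lower bound, let $v'$ be the last vertex outside this tube on a shortest path. It is a height-one vertex of group $g$. The rest of the path uses at least $j-1$ rail edges. It also uses a tie if $v'$ lies on another ladder, and a rung if $v'=(g,y,1-\tau,1)$. In every case its non-rail length is at least $d_G(v',(g,y,\tau,1))$. This proves (5).

Now fix $v=(g,y,\tau,1)$.

*Suppose $a$ lies in a probe $P$.* The route through the link from $P$ to the head of $(g,y)$ has length at most $16N$. A route using two or more links or ties has length at least $20N$. Hence
$$d_G(a,v)=d_{\mathbb T}(a,\text{leaf }(g,y))+\text{link length}+\begin{cases}h+1+\tau,&P\ne *,\\ 1-\tau,&P=*.\end{cases}\tag{6}$$

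*Suppose $a$ lies in the head of $(g',y')$, with $g'\ne g$.* Every route to $v$ uses at least two links, and three links or ties cost at least $30N>23N$. A shortest route therefore uses exactly two links, no tie, and one probe. Inside that probe it travels between leaves $(g',y')$ and $(g,y)$, a distance $d_{g'g}$ that depends only on the two groups. The best route through a probe $(0,z)$ costs at most $22N+d_{g'g}$, and a route through any other probe costs at least that much. Thus
$$d_G(a,v)=\min_z d_{\rm head}(a,\text{leaf }(0,z))+20N+d_{g'g}+h+1+\tau,\tag{7}$$
which does not depend on $y$.

**Step 3: Sizes.** There are $n_0=2q2^s\Lambda$ ladder vertices. Outside the tubes there are $O(N^2)$ trees of size $O(N^2)$ and $O(N^4)$ links of length $O(N)$. With caps, this gives $O(N^5)$ vertices. Ties and their caps contribute $O(n_0sN/R)$ vertices, and the caps at height $\Lambda$ contribute $O(N^2)$. Since $\Lambda\ge N^{16}$,
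$$n-n_0=O(n/N^8),\qquad \Lambda\le n\le3N^2\Lambda.\tag{8}$$

Let $o$ be the root of probe $(0,0)$. Give each tie and cap in a tube the height at which it is attached. By (5) and (6), a tube vertex of height $j$ is at distance $j+O(N)$ from $o$. Each height carries $O(N^3)$ tube vertices. Consequently,
$$\text{every sphere about }o\text{ has }O(N^5)\text{ vertices}.\tag{9}$$

**Step 4: Admissible codes do not depend on $y$.** Let $\sigma_i$ add $e_i$ to every $y$, every $z$, and the second label of every leaf. It preserves $y+z$, and hence all link lengths. It therefore extends to an automorphism of $G$ of order two. The diagonal entries of every eigenprojector are invariant under $\sigma_i$.

We show that the low eigenvectors are invariant too. Every $v$ is within distance $O(R)$ of $\sigma_iv$. In a tube, use the nearest tie in direction $i$. Outside the tubes, go through $o$. Choose a shortest path from each $v$ to $\sigma_iv$. By (9), any edge lies on $O(RN^5)$ of these paths. If $f\circ\sigma_i=-f$, then Cauchy–Schwarz gives
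$$4\|f\|^2=\sum_v\bigl(f(v)-f(\sigma_iv)\bigr)^2\le O(R^2N^5)\sum_{uv\in E}(f(u)-f(v))^2.$$
Every such nonzero $f$ thus has Rayleigh quotient $\Omega(N^{-25})$.

Next let $m=\lfloor n^{1-\varepsilon}\rfloor$ and $w=\lfloor\Lambda/(m+1)\rfloor$. By (8),
$$w=\Omega(n^\varepsilon/N^2)=\Omega(N^{14}).$$
Take $m+1$ disjoint intervals of $w$ consecutive heights. For each interval, define a function on the tubes as a tent of slope one in the height, vanishing at both ends of the interval and outside it. Extend it by zero off the tubes.

These functions vary only along rail edges, and no edge meets two of their supports. Each has energy $O(q2^sw)$ and squared norm $\Omega(q2^sw^3)$. The min–max principle gives $\lambda_{m+1}=O(w^{-2})=O(N^{-28})$.

Let $\phi$ be any eigenvector with eigenvalue at most $\lambda_{m+1}$. Then $f=\phi-\phi\circ\sigma_i$ lies in the same eigenspace and satisfies $f\circ\sigma_i=-f$. For large $N$, the two estimates force $f=0$. Hence $Z(g,y,\tau,j)$ does not depend on $y$ for any admissible $Z$.

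**Step 5: Part (a).** Take as anchors the roots of probes $(0,0)$, $*$, and $(t,0)$ for $t\in T$. By (5) and (6), their distances to $(g,y,\tau,j)$ are
$$d_0=2h+10N+\tau+j,\qquad d_*=h+11N+3g-\tau+j,$$
$$d_t=d_0+N+\sum_{i\in J_t(g)}2^{i-1}y_i.$$
The difference $d_*-d_0$ determines $3g-2\tau$, and hence both $\tau$ and $g$. Then $d_0$ determines $j$, and the $d_t$ determine all revealed coordinates.

The ladder vertices therefore have at least $n_0\mathbb E_g2^{-u_T(g)}$ codes and form at most $n_0\mathbb E_g[2^{u_T(g)}-1]$ ordered colliding pairs. Every fiber lies in a sphere about $o$. By (8) and (9), only $O(n/N^3)$ ordered colliding pairs involve a non-ladder vertex. Dividing these counts by $n$ proves (a).

**Step 6: Part (b).** Charge each anchor to at most one test and at most one group.

- An anchor in a probe is charged to the probe's test, if it has one in $[p]$, and to group $g$ if it lies in block $g$.
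- An anchor in a head or tube is charged to its group.
- An anchor inside a link is charged to the probe's test, if any, and to the group at the other end.
- An anchor in a cap is charged like the cap's attachment vertex.

Let $T$ and $X$ be the charged tests and groups, and fix $g\notin X$. We claim that the distance from each anchor to $(g,y,\tau,j)$ depends on $y$ only through coordinates revealed by $T$.

By (5), it suffices to take $j=1$. For anchors in probes and heads, the claim follows from (6) and (7). Every other anchor is separated from the target by a set $S$ for which the claim has already been established. This set is the two ends of its link, the height-one vertices of its group, or the attachment vertex of its cap. The identity
$$d_G(a,v)=\min_{a'\in S}\bigl[d_G(a,a')+d_G(a',v)\bigr]$$
then proves the claim for that anchor.

Together with Step 4, this shows that for $g\notin X$ and fixed $\tau,j$, the map $F_{\mathcal A}$ is constant on each subcube obtained by varying the $u_T(g)$ hidden coordinates. Count at most one code for each such subcube and one for every remaining vertex. With (8), this gives the first inequality in (b). Counting ordered pairs inside the subcubes gives the second. ∎

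#### 2) Hardness of covering almost all elements

**Lemma 7.** *Fix $0<c'<c''<1$. A projection game of sufficiently large size $\nu$, with $|\Sigma|\le\nu$, can be transformed in polynomial time into a universe $U$, sets $S_1,\dots,S_p$, and an integer $k_0$ with $\nu^2\le k_0\le p$, such that:*

- *if the value is $1$, then $k_0$ sets cover $U$;*
- *if the value is at most $1/\ln\nu$, then every family of at most $c'k_0\ln\ln\nu$ sets leaves at least a $(\ln\nu)^{-c''}$ fraction of $U$ uncovered.*

*Proof.* Choose $\delta\in(0,1)$ and an integer $D\ge2$ with $(1+\delta)c'D/(D-1)<c''$. Put
$$\theta=(1+\delta)Dc'\ln\ln\nu,\qquad Q=\lceil\theta^2\rceil.$$

Replace each left vertex of marginal probability $\mu$ by $\lceil\mu\nu^2\rceil$ clones. Let $k_0\in[\nu^2,\nu^2+\nu]$ be the total number of clones. Whenever an edge is sampled, also sample a uniform clone of its left endpoint. Each clone then has probability at most $\nu^{-2}$.

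An element of a weighted universe is the outcome of the following experiment.

1. Sample a right vertex from its marginal. Conditionally on it, sample $D$ independent edge–clone pairs $(e_i,x_i)$.
2. Sample $\psi:\Sigma\to[Q]$ from a universal hash family of size $O(\nu^2)$ [18]. Two distinct labels collide with probability at most $1/Q$.
3. Sample a uniform map $\chi:[Q]\to[D]$.

There are polynomially many outcomes, because $D$ is constant and $D^Q=\nu^{o(1)}$. For each clone $x$ and label $\alpha$, create the set of outcomes for which some $i$ satisfies
$$x_i=x\quad\text{and}\quad\chi(\psi(\pi_{e_i}(\alpha)))=i.$$

If the value is $1$, choose for each clone the set given by its satisfying label. In any outcome, all $D$ projections equal the label $\alpha'$ of the right vertex. The outcome is covered through the index $i=\chi(\psi(\alpha'))$.

Now suppose the value is at most $1/\ln\nu$, and fix a family of at most $c'k_0\ln\ln\nu$ sets. It assigns a list $\mathcal L_x$ of labels to each clone. We have
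$$\mathbb E\sum_{i=1}^D|\mathcal L_{x_i}|\le(1+1/\nu)Dc'\ln\ln\nu.$$
By Markov's inequality, this sum is at most $\theta$ with probability at least $\delta/3$.

Put $P_i=\pi_{e_i}(\mathcal L_{x_i})$. For $i\ne i'$, the probability that both lists have size at most $\theta$ and $P_i\cap P_{i'}\ne\varnothing$ is at most $\theta^2/\ln\nu$. To see this, label each left vertex by a random entry from the list of a random clone. Label each right vertex by sampling an incident edge–clone pair and projecting a random entry of that clone's list. Use arbitrary labels where these are undefined. The expected value of this labeling is at least $\theta^{-2}$ times the probability in question.

Since $D^2\theta^2/\ln\nu\to0$, with probability at least $\delta/4$ the sets $P_i$ are pairwise disjoint and have total size at most $\theta$. In that case $\psi$ is injective on their union with probability at least $1/2$. The outcome is then uncovered exactly when $\chi$ avoids one prescribed value at each of at most $\theta$ distinct points. The uncovered weight is therefore at least
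$$\frac\delta8\Bigl(1-\frac1D\Bigr)^\theta\ge\frac\delta8e^{-\theta/(D-1)}\ge2(\ln\nu)^{-c''}.$$

Finally, if there are $r$ outcomes, replace an outcome of weight $\mu$ by $\lceil\mu r\rceil$ copies. The resulting universe has at most $2r$ elements, so every event retains at least half its weight. ∎

#### 3) Proof of Theorem 2

Choose $c<c'<c''<c+\varepsilon$, and apply Lemma 7 to the games in (F1). Identify $U$ with $\mathbb Z_{|U|}$, and take the expander of (F3) on $U^2$.

Put $s=1+\lceil\log_2p\rceil$. The groups of our cube system are the $q=|U|^28^{s-1}$ walks with $s$ vertices in this expander. Test $t$ reveals coordinate $i$ of a walk if the first component of its $i$-th vertex lies in $S_t$. Here $q\ge p^3$, and $N=q$ is polynomial in $\nu$.

Apply Lemma 1 and set $k=k_0+2$. Then $\ln n=\Theta(\ln\nu)$.

In the Yes case, a cover leaves no coordinate hidden. Lemma 1(a) gives $\operatorname{Err}\le1/N$ and $(n-1)\kappa_H\le1/N$. Thus $(G,k)$ is $\beta$-resolved with $\beta=1/(2K+6)$.

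In the No case, let $|\mathcal A|\le ck\ln\ln n$, and take $T$ and $X$ from Lemma 1(b). For large $\nu$, we have $|T|\le c'k_0\ln\ln\nu$. The expander vertices whose first component is uncovered therefore have density $\rho\ge(\ln\nu)^{-c''}$. The number of visits of walk $g$ to these vertices is $u_T(g)$.

We apply the standard operator estimate for expander walks. Let $P$ be the transition matrix, $J$ the orthogonal projection onto constants, and $\lambda=5\sqrt2/8$. Then $P=(1-\lambda)J+\lambda C$ with $\|C\|\le1$. Let $W$ be diagonal, with entry $2^{-1/2}$ at uncovered vertices and $1$ elsewhere. Since $\|WJW\|=1-\rho/2$,
$$\|WPW\|\le1-(1-\lambda)\rho/2\le1-\rho/20.$$
Writing $\mathbf 1$ for the constant unit vector, we obtain
$$\mathbb E_g2^{-u_T(g)}=\bigl\langle W\mathbf 1,(WPW)^{s-1}W\mathbf 1\bigr\rangle\le e^{-\rho(s-1)/20}.$$
Also $s-1\ge\ln\nu$ and $|X|/q+1/N\le2/\nu$. For large $\nu$, Lemma 1(b) now gives
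$$\operatorname{succ}(\mathcal A)\le\exp\{-(\ln\nu)^{1-c''}/20\}+\frac2\nu\le\exp\{-(\ln n)^{1-c-\varepsilon}\}.\qquad∎$$

### B. Proofs for the Limits of Collision-Based Design

#### 1) Proof of Theorem 3

Start from (F2). Give each element $\nu^2$ groups, so that $q\le\nu^3$, and put $s=\lceil5\log_2\nu\rceil$. Test $t$ reveals every coordinate in the groups of the elements of $S_t$, and nothing elsewhere. Then $N=2^s\le2\nu^5$.

Apply Lemma 1 with $k=k_0+2$ and $\beta=1/(36(K+3))$. Since $n\le\nu^{6(K+3)}$, we have $\beta\ln n\le\frac16\ln\nu$. The Yes case follows from Lemma 1(a), as before.

In the No case, suppose $|\mathcal A|\le\beta k\ln n$. Then $|\mathcal A|\le\frac12k_0\ln\nu<\nu^2$. The set $T$ from Lemma 1(b) misses some element, and at least one group of that element lies outside $X$. Hence
$$(n-1)\kappa_H(\mathcal A)\ge\frac{2^s-1}{2q}\ge\nu.$$
It follows that $I_H(\mathcal A)\le\ln n-\ln\nu\le(1-\beta)\ln n$. ∎

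#### 2) Proof of Theorem 4

Let $b=2^r$ be large and put $s=10r$. Take $b$ *bulk classes* of $b^{10}$ groups each, and $b^3$ *decoy classes* of $b^5$ groups each. Each class has its own test, which reveals everything in that class and nothing elsewhere. One further *common test* reveals the first $9r$ coordinates of every bulk group, and nothing in the decoys. Thus $N=q=b^{11}+b^8$.

Apply Lemma 1 and put $k=b+2$. The tests of the bulk classes give $E(k)\le2b^{-3}$.

An unrevealed decoy class contributes
$$\omega=\frac{b^5(2^s-1)}q\ge\frac{b^4}4$$
to $\mathbb E_g[2^{u_T(g)}-1]$. Let $3\le k'\le b^2$. By Lemma 1(a), the common test together with $k'-3$ decoy tests gives a set of at most $k'$ anchors with
$$(n-1)\kappa_H\le(b^3-k'+3)\omega+b+1/N\le(b^3-k'+4)\omega.$$

Let $\mathcal A$ maximize $I_H$ under budget $k'$. Suppose its test set $T$ from Lemma 1(b) contains $j$ decoy tests. Then
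$$(n-1)\kappa_H(\mathcal A)\ge\Bigl(1-\frac1N\Bigr)\Bigl(b^3-j-\frac{k'}{b^5}\Bigr)\omega\ge(b^3-j-1)\omega.$$
Comparing the two bounds gives $j\ge k'-5$. So $T$ contains the tests of at most five bulk classes, which also holds trivially when $k'<3$.

Every other bulk class keeps at least $r$ hidden coordinates. Lemma 1(b) yields
$$\operatorname{succ}(\mathcal A)\le\frac5b+\frac1b+\frac1{b^3}+\frac{b^2+1}{q}\le\frac7b.$$
Take $\beta=1/(24(K+3))$, so that $n^\beta\le\sqrt b$. For large $b$, we have $n^\beta k\le b^2$, and both $2b^{-3}$ and $7/b$ are at most $n^{-\beta}$. ∎

### C. Proofs for Greedy Achievability

#### 1) Proof of Lemma 5

Let $\mathcal A^*$ attain $E(k)$. Consider a fiber $B$ of $F_{\mathcal A}$ with $|B|\ge2$, and put $\ell_B=\log_2|B|$. For an anchor set $S$, let $H_B(S)$ be the entropy in bits of $D_S(v)$ for uniform $v\in B$. Then
$$|B|H_B(S)=\sum_{v\in B}\bigl(\ell_B-\ell_{\mathcal A\cup S}(v)\bigr).\tag{10}$$

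Concavity gives $\ell_B^\gamma-x^\gamma\ge\gamma\ell_B^{\gamma-1}(\ell_B-x)$ for $x\ge0$. Subadditivity of entropy gives $\sum_{a\in\mathcal A^*}H_B(\{a\})\ge H_B(\mathcal A^*)$. Therefore
$$k\Delta_\gamma(\mathcal A)\ge\sum_{a\in\mathcal A^*}\bigl[\Psi_\gamma(\mathcal A)-\Psi_\gamma(\mathcal A\cup\{a\})\bigr]\ge\frac\gamma n\sum_{B:\,|B|\ge2}\ell_B^{\gamma-1}|B|H_B(\mathcal A^*).\tag{11}$$

For (1), suppose $\mathcal A^*$ splits $B$ into $q_B$ parts of sizes $b_i\ge1$. By convexity, $\sum_ib_i\log_2b_i$ is largest when all parts but one are singletons. The sum is thus at most $(|B|-q_B+1)\ell_B$, which gives
$$|B|H_B(\mathcal A^*)\ge(q_B-1)\ell_B.$$
Moreover, $\ell_B\ge1$ and
$$\sum_B(q_B-1)=|\operatorname{Im}F_{\mathcal A\cup\mathcal A^*}|-|\operatorname{Im}F_{\mathcal A}|\ge n\bigl(\operatorname{Err}(\mathcal A)-E(k)\bigr).$$
Substituting into (11) proves (1).

For (2), a fiber of $F_{\mathcal A^*}$ of size $b\ge2$ contributes $b-1\ge b/2$ to $nE(k)$. So all but at most $2nE(k)$ vertices have $\ell_{\mathcal A\cup\mathcal A^*}(v)=0$. Keep only these vertices in (10), whose terms are all nonnegative. Each contributes $\ell_{\mathcal A}(v)^\gamma$ to the last sum in (11). The omitted vertices account for at most $2L^\gamma E(k)$ of $\Psi_\gamma(\mathcal A)$. This proves (2). ∎

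#### 2) Proof of Theorem 6

Put $\xi=2L^\gamma E(k)$. By (2), each greedy step satisfies
$$\Psi_\gamma(\mathcal A_{i+1})-\xi\le(1-\gamma/k)\bigl(\Psi_\gamma(\mathcal A_i)-\xi\bigr).$$
Iterating from $\Psi_\gamma(\varnothing)\le L^\gamma$ proves (3).

For (4), take $\gamma=1/\ln L$, so that $L^\gamma=e$. Sum (1) over the first $k'$ steps. The error never increases and the score decreases by at most $e$ in total. Hence
$$ek\ge\gamma k'\bigl(\operatorname{Err}(\mathcal A_{k'})-E(k)\bigr).\qquad∎$$

### D. Proof of the Two-Sided Criterion

#### 1) Proof of Corollary 1

Put $k'=\lfloor ck\ln\ln n\rfloor$. For each integer $M\in[2,L]$, run the greedy rule for $k'$ steps with $\gamma=\ln M/\ln L$. Return the set with the smallest error.

Let $c_n=k'/(k\ln L)$, so that $c_n\to c$. Consider the run with
$$M=\bigl\lfloor\min\{L,E(k)^{-1/2}\}\bigr\rfloor.$$
Then $M\to\infty$ and $ME(k)\to0$. By (3),
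$$\Psi_\gamma(\mathcal A_{k'})\le2ME(k)+M^{1-c_n}.$$

If $c>1$, the right side tends to zero, and so does the error.

If $c<1$, the right side is eventually at most $2M^{1-c_n}$. By Markov's inequality, at least half the vertices satisfy
$$\ell_{\mathcal A_{k'}}(v)\le(4M^{1-c_n})^{1/\gamma}=L^{1-c_n+\ln4/\ln M}=L^{1-c+o(1)}.$$
Since $\operatorname{succ}(\mathcal A)=\frac1n\sum_v2^{-\ell_{\mathcal A}(v)}$, the stated bound follows.

Finally, suppose a polynomial-time algorithm achieved the exponent $1-c-2\varepsilon$ for some small $\varepsilon>0$. Run it with constant $Z$ on the instances of Theorem 2, and count the codes of its output. On large Yes instances, its success probability exceeds $\exp\{-(\ln n)^{1-c-\varepsilon}\}$. On No instances it cannot. This would imply $\mathrm P=\mathrm{NP}$. The same argument applies to any $\varepsilon$-admissible code computable in polynomial time. ∎
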